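# Laplacian Smoothing Is Not Free: Privacy of the Released Model in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian smoothing acts on gradients that are already private, so it does not change the privacy accounting of a training transcript. We ask whether it is also free when only the final model is released. After a long run with small steps, unsmoothed training is the exponential mechanism, whose privacy loss decays like $1/N$ in the number of clients for all bounded losses. We show that any fixed amount of smoothing can multiply this loss by a factor of order $\min(d,N)$ in dimension $d$. When $d\ge N$, we determine the worst-case loss up to constants: it does not decrease with $N$ until $N$ is exponential in the inverse temperature. This failure begins exactly where the losses are allowed to make the regularized objective non-convex. For convex Lipschitz losses, smoothing multiplies the worst-case Rényi privacy loss by exactly the condition number of the smoothing matrix. The cause is that smoothing gives each Fourier mode its own temperature, which turns training into a heat engine that a single client can steer.

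## 1 Introduction

Federated learning keeps data with their owners, but the published model can still reveal who took part [1]. Differential privacy (DP) limits this risk by adding Gaussian noise to each aggregated update. To reduce the damage done by that noise, Liang, Wang, Gu, Osher and Yao [2] proposed DP-Fed-LS, which passes the noisy aggregate through a Laplacian smoother with parameter $\sigma$. The case $\sigma=0$ is called DP-Fed.

They make two observations about privacy. Smoothing is post-processing, so the guarantee for the sequence of all iterates is unchanged. In their experiments, a membership attack on the released model also gains nothing from smoothing.

These observations concern different objects. The final model can be far more private than the transcript, and the final model of DP-Fed-LS is not a post-processing of the final model of DP-Fed. This leads to our question:

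> *Does Laplacian smoothing preserve the privacy of the released model?*

We answer it for long runs with small steps. Let the client losses be $\beta$-smooth, let $\lambda$ be the weight decay, and let $R$ be the range of the losses divided by the temperature of the noise. Our contributions are the following.

- **The exact price for convex losses.** Smoothing multiplies the worst-case Rényi privacy loss by the condition number of the smoother, which is $1+4\sigma$ for even $d$ (Theorem 1).
- **A tight bound for non-convex losses.** For all $\sigma>0$ and $\beta>\lambda$, one client can determine which local minimum is released. The privacy loss rises from at most $2R/N$ to $\Theta(R)$ (Theorem 3 and Corollary 1). The separation appears after polynomially many rounds (Corollary 2).
- **Failure in low dimension.** Under weak weight decay, two Fourier modes suffice at any temperature. The attacker only reads the sign of the average weight (Theorem 4).

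**Table 1.** Worst-case privacy loss of the long-run model, for fixed $\delta\le1/2$, $\sigma$ and $\beta/\lambda$, and $1\le R\le N$.

| Method | Regime | $\varepsilon$ | Source |
|---|---|---|---|
| DP-Fed | all | $\le 2R/N$ | [3] |
| DP-Fed-LS | $\beta<\lambda$ | $O(\sqrt R/N)$ | Theorem 1 |
| DP-Fed-LS | $\beta=\lambda$ | $O(\sqrt{R/N})$ | Theorem 1 |
| DP-Fed-LS | $\beta>\lambda$, $\ C\le N\le\min(d,e^{cR})$ | $\Theta(R)$ | Corollary 1 |
| DP-Fed-LS | all | $e^{O(R)}/N$ | Theorem 2 |

## 2 Background and Related Works

*Laplacian Smoothing.* Osher et al. introduced the smoother [4], and Wang et al. applied it to private learning [5]. The privacy analyses in [2, 5] use composition and post-processing.

*Privacy of the Final Model.* Amplification by iteration [6] led to privacy bounds that stay finite over arbitrarily long runs for convex losses [7, 8]. Langevin dynamics converges to the exponential mechanism [3, 9], whose privacy for convex Lipschitz losses was determined by Gopi, Lee and Liu [10]. For non-convex losses, Chien and Li [11] and Bertazzi et al. [12] give time-uniform bounds that do not vanish as $N$ grows.

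In the other direction, Annamalai [13] and Cebere et al. [14] give examples in which the last iterate leaks as much as the transcript. Such examples cannot survive the long-run, small-step limit with bounded losses, because that limit is the exponential mechanism. Ours do survive it. To our knowledge, they are the first to show that a fixed linear filter on private gradients can remove the $1/N$ decay.

*Unequal Temperatures.* Anisotropic noise is known to give non-Gibbs stationary laws in stochastic optimization [15]. Directed motion from two heat baths is Feynman's ratchet [16, 17], and Theorem 4 adapts it. The idea that a driven system can be more sensitive than the Boltzmann factor allows comes from kinetic proofreading [18, 19]. Our main task is to realize such an amplifier with bounded losses that are barely non-convex, and to control its stationary law in exponentially large dimension.

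## 3 The Long-Run Model of DP-Fed-LS

A dataset is a list of client losses $f_1,\dots,f_N$ on $\mathbb R^d$, with $d\ge3$. Two datasets are adjacent if they differ in one entry. The objective is
$$F(w)=f(w)+\frac\lambda2\|w\|^2,\qquad f=\frac1N\sum_{j=1}^Nf_j,\qquad \lambda>0.$$

**Assumption 1.** Each $f_j$ is $C^\infty$, with $0\le f_j\le B$ and $\|\nabla^2f_j\|\le\beta$.

Such losses are $L$-Lipschitz with $L=\sqrt{2\beta B}$, so clipping their gradients at $L$ has no effect. With full participation and one local gradient step, DP-Fed-LS is
$$w^{t+1}=w^t-\eta A_\sigma^{-1}\big(\nabla F(w^t)+\mathbf n^t\big),\qquad \mathbf n^t\sim\mathcal N(0,\nu^2I),\qquad w^0=0.\tag{1}$$
The adversary sees only $w^T$. Here $A_\sigma=I+\sigma\mathbf L$, where $\mathbf L$ is the Laplacian of the $d$-cycle. The eigenvalues of $A_\sigma$ are $1+2\sigma(1-\cos(2\pi j/d))$ for $0\le j<d$. We write $a=\|A_\sigma\|\in[1+3\sigma,1+4\sigma]$.

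### 3.1 One temperature per frequency

Define the *temperature* $\theta=\eta\nu^2/2$, and put $R=B/\theta$. As $\eta\to0$ with $\theta$ fixed, (1) becomes
$$dw=-A_\sigma^{-1}\nabla F(w)\,dt+\sqrt{2\theta}\,A_\sigma^{-1}dW.\tag{2}$$
This diffusion has a unique stationary law $\mu$, with a smooth positive density. We call a sample from $\mu$ the *long-run model*. Rescaling space, time and the losses shows that its worst-case privacy depends on $(B,\beta,\lambda,\theta)$ only through $R$ and $\beta/\lambda$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\sigma$ and $\beta/\lambda$.

For $\sigma=0$ we have $\mu\propto e^{-F/\theta}$. Adjacent objectives differ by at most $B/N$, so the long-run model is $(\varepsilon_0,0)$-DP [3] with
$$\varepsilon_0=2R/N.\tag{3}$$

For $\sigma>0$, a mode with eigenvalue $a_i$ has its drift divided by $a_i$ and its noise variance divided by $a_i^2$. It therefore has temperature $\theta/a_i$. For linear losses,
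$$\mu=\mathcal N\big(\arg\min F,\ \theta\lambda^{-1}A_\sigma^{-1}\big),\qquad \mathbb E_\mu F-\min F=\theta d_\sigma/2,\tag{4}$$
where $d_\sigma=\operatorname{tr}A_\sigma^{-1}$ is the effective dimension of [2].

### 3.2 Finitely many rounds

The following lemma transfers results about $\mu$ to the iteration (1).

**Lemma 1.** *Under Assumption 1, let $\sigma\ge0$, $\delta\in(0,1/2]$ and $t_\delta=e^{C(1+R)}\log(d/\delta)$. If $\eta\lambda\le\delta^2/(d\,t_\delta)$ and $\eta\lambda T\ge t_\delta$, then the law of $w^T$ is within $\delta$ of $\mu$ in total variation.*

## 4 Differential Privacy Bounds

Let $\varepsilon_\sigma(\delta)$ be the least $\varepsilon\ge0$ such that $\mu(O)\le e^\varepsilon\mu'(O)+\delta$ for all events $O$ and all adjacent datasets satisfying Assumption 1. A mechanism is $(\alpha,\alpha\rho)$-RDP if the Rényi divergence of order $\alpha$ between its outputs on adjacent datasets is at most $\alpha\rho$. If this holds for all $\alpha>1$, then the mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [20].

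**Theorem 1 (Rényi privacy of the long-run model).** *Let the losses be smooth and $L$-Lipschitz, with bounded Hessians and $\nabla^2f_j\succeq-\beta I$. They need not be bounded. The long-run model is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$, where one may take*
$$\rho=\frac{2aL^2}{(\lambda-\beta)\theta N^2}\ \text{ if }\beta<\lambda,\qquad \rho=\frac{8aL^2}{\lambda\theta N}\ \text{ if }\beta=\lambda,\qquad \rho=\frac{2aL^2}{\lambda\theta}\ \text{ always.}$$
*For convex losses ($\beta=0$), the first bound is attained.*

**Remark 1.** For $\sigma=\beta=0$ this is the Rényi form of the bound in [10]. For convex losses, smoothing at temperature $\theta$ has the same worst-case privacy as no smoothing at temperature $\theta/a$. By (4), the latter has the smaller error on linear losses, since $d/a<d_\sigma$.

The last bound in Theorem 1 does not improve with $N$. Exponentially many clients do help.

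**Theorem 2 (Many clients).** *For $\delta\in(0,1/2]$, we have $\varepsilon_\sigma(\delta)\le e^{C(1+R)}\log(1/\delta)/N$.*

Theorem 1 is proved in Appendix A. Lemma 1 and Theorem 2 are proved in Appendix B.

## 5 Membership Inference Attacks

An *attack with error $q$* consists of two adjacent datasets satisfying Assumption 1 and a test on the released model that errs with probability at most $q$ under each. If $q\le1/4$ and $\delta\le1/2$, such an attack forces $\varepsilon_\sigma(\delta)\ge\log(1/(4q))$.

### 5.1 Fixed weight decay

**Theorem 3 (Amplification of one client).** *Let $\sigma>0$, $\beta>\lambda$ and $k=\min(d,N)\ge C$. The long-run model admits an attack with error at most*
$$k^C\exp(-c\,k\,\varepsilon_0),$$
*where $\varepsilon_0=2R/N$ is the guarantee without smoothing.*

In the construction, the common loss makes about $k$ Fourier modes bistable and lets only one or two adjacent modes be "on". The model then behaves like a token on a path, along which hot and cold modes alternate.

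At each hop, the target client's loss gives the token energy in one mode and takes the same energy back in another. At equal temperatures the two effects cancel. At unequal temperatures they leave a bias of order $\varepsilon_0$ in the log-odds, and these biases add up along the path. The proof is in Appendix C.

**Corollary 1 (Tight privacy loss).** *Let $\sigma>0$, $\beta>\lambda$, $C\le N\le\min(d,e^{cR})$ and $e^{-R}\le\delta\le1/2$. Then $cR\le\varepsilon_\sigma(\delta)\le CR$.*

*Proof.* Apply Theorem 3 with $k=N$, and the last bound of Theorem 1 with $L^2=2\beta B$. ∎

**Corollary 2 (Separation in polynomially many rounds).** *Fix $\sigma>0$, $\beta>\lambda$ and $\gamma\ge1$. For all large $N$ and $N\le d\le N^\gamma$, there are $\eta$, $\nu$ and $T\le N^{O(1)}$ such that:*

- *the last iterate of DP-Fed is $(O(\log N/N),\,N^{-\gamma})$-DP;*
- *the last iterate of DP-Fed-LS, with the same $\eta,\nu,T$, admits an attack with error $N^{-\gamma}$.*

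*Proof.* Choose $\theta$ so that $R$ is a large multiple of $\log N$. Theorem 3 then gives error $N^{-\gamma}/2$. Use (3), and apply Lemma 1 to both algorithms with $\delta=N^{-\gamma}/4$. ∎

### 5.2 Weak weight decay

The guarantee (3) does not depend on $\lambda$. With smoothing, no such guarantee holds in any dimension or at any temperature.

**Theorem 4 (Two modes suffice).** *For all $\sigma,R,q>0$ there is $C_*=C_*(\sigma,R,q)$ with the following property. If $\beta/\lambda\ge C_*N^2$, then the sign of $\sum_iw_i$ gives an attack with error $q$ on the long-run model.*

The proof is in Appendix D.

**Remark 2.** The server can restore (3) by adding independent $\mathcal N\big(0,\eta^2\nu^2(A_\sigma^{-1}-A_\sigma^{-2})\big)$ noise to each iterate. This gives the sampler of [21], whose small-step stationary law is proportional to $e^{-F/\theta}$. It also removes the gain in (4). That gain and the attacks above both come from the unequal temperatures.

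## 6 Conclusion

Laplacian smoothing is free for the transcript but not for the released model. Its price is a condition number for convex losses, and up to a factor of order $N$ once the objective can be non-convex. These are worst-case results for small steps, full participation and one local step. They do not contradict composition bounds or the experiments of [2]. The exact worst case for $d\ll N$ remains open.

## Appendix A. Proof of Theorem 1

We use coupling by change of measure [22].

**Lemma 2.** *Suppose that $\langle x-x',\nabla F(x)-\nabla F'(x')\rangle\ge m\|x-x'\|^2-\Delta\|x-x'\|$ for all $x,x'$, where $m,\Delta>0$. Then $D_\alpha(\mu\|\mu')\le\alpha a\Delta^2/(2m\theta)$.*

*Proof.* Fix a time $\tau$, and put $e_t=e^{-m(\tau-t)/a}$ and $r_t=\Delta(1-e_t)/m$. Let $X$ solve (2). Let $X'$ solve (2) with the same noise and with $\nabla F$ replaced by $\nabla F'-u_t$, where
$$u_t=\frac{2\Delta e_t\,z_t}{\max(\|z_t\|,r_t)},\qquad z=X-X',\qquad X_0=X_0'=0.$$
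The function $x\mapsto-mx^2+\Delta(1-2e_t)x$ decreases on $[r_t,\infty)$. Whenever $\langle z,A_\sigma z\rangle\ge ar_t^2$, we have $\|z\|\ge r_t$, and so
$$\tfrac12\tfrac d{dt}\langle z,A_\sigma z\rangle\le-m\|z\|^2+\Delta(1-2e_t)\|z\|\le-\Delta e_tr_t=\tfrac12\tfrac d{dt}(ar_t^2).$$
Hence $\langle z,A_\sigma z\rangle\le ar_t^2$ throughout, and $X_\tau=X_\tau'$.

Almost surely, $\int_0^\tau\|u_t\|^2dt/(2\theta)\le a\Delta^2/(m\theta)$. By Girsanov's theorem, the change of measure that removes $u$ has Rényi divergence at most $\alpha/2$ times this number. Apply data processing to $X_\tau'$, let $\tau\to\infty$, and use lower semicontinuity. ∎

The hypothesis always holds with $(m,\Delta)=(\lambda,2L)$. If $\beta<\lambda$, it holds with $(\lambda-\beta,2L/N)$. If $\beta=\lambda$, then with $z=x-x'$,
$$\langle z,\nabla F(x)-\nabla F(x')\rangle\ge\max(0,\lambda\|z\|^2-2L\|z\|)\ge(\lambda\|z\|^2-2L\|z\|)/N,$$
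so it holds with $(\lambda/N,4L/N)$. This proves the three bounds.

For equality, let one client have loss $\pm L\langle v,w\rangle$, where $v$ is a top unit eigenvector of $A_\sigma$, and let the others have loss zero. By (4), the divergence is $2\alpha aL^2/(\lambda\theta N^2)$. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 2

Rescale so that $\lambda=\theta=1$. Then $L^2\le CR$, and $y=A_\sigma w$ satisfies
$$dy=-\big(A_\sigma^{-1}y+\nabla f(A_\sigma^{-1}y)\big)dt+\sqrt2\,dW.$$
Let $P_t$ be its transition kernel. Under reflection coupling [23], the distance $r$ between two solutions obeys $dr\le(2L-r/a)\,dt+\sqrt8\,d\widetilde W$ until they meet. Define
$$Q(r)=\frac{r^2}{8a}-\frac{Lr}2,\qquad g(0)=1,\qquad g'(r)=\frac14\int_r^\infty(1+x)e^{Q(r)-Q(x)}dx.$$
For $x\ge1+4aL$ we have $1+x\le16aQ'(x)$. It follows that $0\le g'\le\Gamma:=e^{C(1+R)}$, and therefore
$$4g''+(2L-r/a)g'=-(1+r)\le-g/\Gamma.$$
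So $e^{t/\Gamma}g(r_t)$ is a supermartingale until the meeting time, and
$$\|P_t(y,\cdot)-P_t(y',\cdot)\|_{TV}\le\Gamma(1+\|y-y'\|)e^{-t/\Gamma}.\tag{5}$$

*Proof of Lemma 1.* The diffusion and, for $\eta\le1$, the iteration are each a centered Gaussian process of covariance at most $2aI$, plus a term of norm at most $aL$. Their second moments are thus at most $C(d+R)$.

Replace the last $t/\eta$ steps of the iteration by the diffusion. The drift is $C$-Lipschitz, so by Girsanov's theorem this costs at most $Ct\eta(d+R)$ in relative entropy. Pinsker's inequality and (5) bound the distance to $\mu$ by
$$C\sqrt{t\eta(d+R)}+C\Gamma\sqrt{d+R}\,e^{-t/\Gamma}.$$
Take $t$ to be a multiple of $\eta$ of order $\Gamma\log(\Gamma(d+R)/\delta)$, and enlarge the constant in $t_\delta$. ∎

*Proof of Theorem 2.* Solutions for adjacent datasets with the same start and noise stay within distance $2aL$. Hence $\mu$ and $\mu'$ have a coupling with this property. By (5), $\|\mu-\mu'P_t\|_{TV}\le\delta/2$ for $t=e^{C(1+R)}\log(1/\delta)$.

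The two drifts differ by at most $2L/N$, so Girsanov's theorem gives $D_\alpha(\mu'P_t\|\mu')\le\alpha tL^2/N^2$. Convert this to an $(\varepsilon,\delta/2)$ bound. Then $\mu(O)\le\mu'P_t(O)+\delta/2\le e^\varepsilon\mu'(O)+\delta$, with $\varepsilon$ as claimed. ∎

## Appendix C. Proof of Theorem 3

Let $n=2\lfloor k/3\rfloor$. We may assume $n\ge2a/\sigma$. At least $\lfloor d/3\rfloor$ eigenvalues of $A_\sigma$ are at most $1+\sigma$, and at least $\lfloor d/3\rfloor$ are at least $1+3\sigma$. Choose orthonormal eigenvectors $v_1,\dots,v_n$ with eigenvalues
$$a_1=1,\qquad a_i\le1+\sigma\ \ (i\text{ odd}),\qquad a_i\ge1+3\sigma\ \ (i\text{ even}).$$
Our losses depend only on $y_i=a_i\langle w,v_i\rangle$, so the other modes decouple. Writing $\partial_i=\partial/\partial y_i$, equation (2) becomes
$$dy_i=b_i(y)\,dt+\sqrt{2\theta}\,dW_i,\qquad b_i=-a_i\partial_iF=-\lambda y_i/a_i-a_i\partial_if.\tag{6}$$
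From now on, $\mu$ and $p$ denote the stationary law and density of $y\in\mathbb R^n$.

### C.1 The losses

By scaling, we may choose $\lambda$ and $B$ freely, provided we keep $\beta/\lambda$ and $R$. We take $\lambda$ to be a large constant. In this subsection $C_0$ is absolute and $C_\sigma$ depends only on $\sigma$. Put
$$\kappa=\frac1{10a},\qquad\kappa_1=\frac\kappa{40a},\qquad r=\lambda^{-2},\qquad\ell_1=1-\kappa,\qquad\ell_i=1\ \ (i\ge2).$$
Fix a smooth step $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. It acts on vectors coordinatewise.

*Double wells.* Choose smooth functions $\bar\phi_i$, with uniformly bounded second derivatives, that equal $x^2$ for $x\le1/2$, equal $\ell_i$ on $[1,2]$, equal $(x-3)^2$ for $x\ge5/2$, and are monotone on the two remaining intervals. Choose a smooth $g_0$ with $g_0=x^2/2$ for $x\le r$, $0\le g_0''\le1$, and $g_0''=0$ for $x\ge2r$. Set
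$$\phi_i(x)=\bar\phi_i(x)+(\lambda/a_i-2)\,g_0(x)\,(1-\chi(4x)).$$
On $[0,1]$, both $\lambda g_0$ and $\lambda g_0'$ are $O(1/\lambda)$. So for large $\lambda$:

- $\phi_i=\lambda x^2/(2a_i)$ for $x\le r$;
- $\phi_i$ is nondecreasing and at least $x^2/4$ on $[0,1]$;
- $-C_0\le\phi_i''\le\lambda/a_i$ everywhere, and $-\phi_i'+\chi'/5\le C_0$ on $[0,\infty)$.

Define
$$\psi_i(x)=\frac{\lambda x^2}{2a_i^2}-\frac{\phi_i(x)}{a_i}+\kappa\chi(x),\qquad\Psi(y)=\sum_i\psi_i(y_i).$$
For large $\lambda$, each $\psi_i$ vanishes on $(-\infty,r]$, is convex and nondecreasing, and is at least $\lambda/(4a^2)$ on $[1,\infty)$.

*Interactions.* For $s\in[0,1]^n$, let $|s|=\sum_is_i$. With $K=8C_0+3$, define
$$J(s)=\kappa\sum_{i<n}s_is_{i+1}+K\sum_{j\ge i+2}s_is_j,\qquad E(s)=\kappa-\kappa|s|+J(s),\qquad E_1(s)=\sum_{i<n}(-1)^is_is_{i+1}.$$
Consider the following path in the cube:
$$\mathcal P:\quad0,\ \ e_1,\ \ e_1+e_2,\ \ e_2,\ \ e_2+e_3,\ \dots,\ e_n.$$
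We have $E(0)=\kappa$, and $E=0$ at the other vertices of $\mathcal P$. A vertex outside $\mathcal P$ contains at least $\max(1,|s|-2)$ non-adjacent pairs of ones, so $E\ge2$ there. Since $E$ is multilinear, it is nonnegative on the cube.

*Saturation.* Fix a smooth, concave, nondecreasing $G$ with $G(x)=x$ on $[0,1]$, $G$ constant on $[20,\infty)$, and $|xG''(x)|\le1/2$. Such a function exists because $\log20>2$. Put $M=50\lambda$, $m=4000a^2$ and $M_1=Km^2$. With $s=\chi(y)$, let
$$f_0=-MG(\Psi/M)+M_1G(J(s)/M_1),\qquad h=\kappa_1\big(1-\chi(|s|-2)\big)E_1(s).$$
The first $N-1$ clients have loss $f_0$, and the last has loss $f_0\pm h$. Thus $f=f_0\pm h/N$. If $|s|\le m$, then $J\le M_1$. If $|s|>m$, then $\Psi\ge20M$. Hence at every point,
$$G'(J/M_1)=1\quad\text{or}\quad G'(\Psi/M)=0.\tag{7}$$

*Checking Assumption 1.* In the variable $w$ we have $0\preceq\nabla^2\Psi\preceq(\lambda+C_\sigma)I$. Since $\Psi\ge0$, this gives $\|\nabla\Psi\|^2\le2(\lambda+C_\sigma)\Psi$. The Hessian of $MG(\Psi/M)$ is
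$$G'\,\nabla^2\Psi+M^{-1}G''\,\nabla\Psi\nabla\Psi^\top.$$
The two terms are semidefinite with opposite signs, and each has norm at most $\lambda+C_\sigma$. So their sum does too.

The second term of $f_0$ and the function $h$ each have the form $\Xi(\chi(y))$. Here $\Xi$ and its first two partial derivatives are bounded by $C_\sigma$, and $\Xi$ is constant for $|s|\ge C_\sigma$. For the term in $f_0$, this follows from $J\ge\kappa(|s|^2-|s|)/2$ and $\partial J/\partial s_i\le K|s|$. Since $\chi'^2\le2\|\chi''\|_\infty\chi$, wherever the Hessian of $\Xi(\chi(y))$ is nonzero its norm is at most
$$C_\sigma\Big(\|\chi''\|_\infty+\sum_i\chi'(y_i)^2\Big)\le C_\sigma.$$

All losses are therefore $(\lambda+C_\sigma)$-smooth. Fix $\lambda$ so large that $1+C_\sigma/\lambda$ is at most the prescribed ratio $\beta/\lambda>1$. After adding a constant, the losses take values in $[0,B]$ with $B=C$. The temperature is then $\theta=B/R$.

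It remains to obtain error $k^Ce^{-ck/(N\theta)}$. We may assume $1/\theta\ge C_1\log k$ for a large constant $C_1$, since otherwise this bound exceeds one. We write $\mathsf p$ for any factor at most $C(n/\theta)^C$. Such factors can be absorbed into $e^{-c/\theta}$.

### C.2 The model stays on the path

Put $\iota=\lambda r^2/(4a)$, which is at most $\kappa/20$ for large $\lambda$. Define
$$I_i^0=\{x\le1:\phi_i(x)\le\iota\}\subset[-r,r],\qquad I_i^1=[5/2,7/2],\qquad Q_s=\prod_iI_i^{s_i}.$$

**Lemma 3.** *Let $z$ be a stationary continuous semimartingale with quadratic variation $2\theta t$. Suppose that its finite-variation increments are at most $-\omega'(z)\,dt$ while $z$ is in an open interval $I$, with $\omega$ smooth. Then $z$ has a density $p_z$ on $I$, and $p_ze^{\omega/\theta}$ is nonincreasing there.*

*Proof.* For $0\le g\in C_c^\infty(I)$, apply Itô's formula to a primitive of $ge^{\omega/\theta}$. Stationarity gives $\mathbb E[g'(z)e^{\omega(z)/\theta}]\ge0$. So the law of $z$, multiplied by $e^{\omega/\theta}$, has a nonpositive distributional derivative. ∎

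**Lemma 4.** *We have $\mu\big(\bigcup_{s\in\mathcal P}Q_s\big)\ge1-e^{-c/\theta}$ and $\mathbb E_\mu y_i^4\le C$.*

*Proof.* We have $0\le G'\le1$, $\psi_i'\ge0$, $\partial_iJ(\chi(y))\ge0$ and $|\partial_ih|\le9\kappa_1\chi'(y_i)\le\kappa\chi'(y_i)$. So (6) gives
$$b_i(y)\le-\phi_i'(y_i)+\chi'(y_i)/5,$$
with equality for $y_i<r$. Apply Lemma 3 to $y_i$, and also to $-y_i$ on the region $y_i<r$. Since $\int_{-\infty}^0e^{-\phi_i/\theta}\ge c\sqrt\theta$, the density of $y_i$ is at most
$$C\theta^{-1/2}e^{-(\phi_i-\chi/5)/\theta}.$$
Outside $I_i^0\cup I_i^1$, the function $\phi_i-\chi/5$ is at least $\iota$ and grows quadratically. This proves the moment bound and gives $\mu(y_i\notin I_i^0\cup I_i^1)\le e^{-c/\theta}$.

Now let $|i-j|\ge2$ and $0\le y_i\le y_j$. We claim that
$$b_i(y)\le C_0-K\chi(y_i)\chi'(y_i).$$
In the first case of (7), this follows by keeping the term $Ks_is_j$ of $J$. In the second case, $b_i\le-\lambda y_i/a+\chi'(y_i)/10$. The claim then holds because $\lambda\ge2aK$ and $\chi'$ is supported in $[1,2]$.

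By Tanaka's formula, $z=\min(y_i,y_j)$ has the drift of the smaller coordinate plus a nonpositive local-time term. So Lemma 3 applies on $(0,4)$ with $\omega(z)=K\chi(z)^2/2-C_0z$. We have $\omega\le0$ on $(0,1)$ and $\omega\ge1$ on $[2,4)$. Hence $\mu(y_i\in I_i^1,\,y_j\in I_j^1)\le e^{-1/\theta}$. A union bound over coordinates and pairs finishes the proof. ∎

### C.3 A potential near the path

Define
$$\tilde\phi_i(x)=(\phi_i(x)-\iota)_+\min\{1,2\operatorname{dist}(x,I_i^1)\},\qquad H(y)=\sum_i\tilde\phi_i(y_i)+E(\chi(y)),$$
and let $U=\{H<1+0.9\kappa\}$. This is an open subset of $[-5,5]^n$.

On $[1,2]$ we have $\tilde\phi_i=\ell_i-\iota$. So a point $y\in U$ has at most one coordinate in $[1,2]$. If it has none, then $\chi(y)$ is a vertex of $\mathcal P$. If $y_i\in[1,2]$, then $\chi(y)$ lies on an edge of the cube in direction $i$, and
$$E(\chi(y))\le0.95\kappa\quad(i\ge2),\qquad E(\chi(y))\le1.95\kappa\quad(i=1).$$
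On an edge not belonging to $\mathcal P$, this condition defines either the empty set or a proper subsegment attached to a nonzero vertex of $\mathcal P$. This includes the edges from $e_i$ to $0$ for $i\ge2$. The path and these subsegments form a **tree** $\mathcal T$ containing $\chi(U)$.

In particular, at most three coordinates of $y\in U$ exceed $1$, and each has $\psi_i\le13\lambda$. On $(r,1]$ we have $\tilde\phi_i\ge\phi_i/2\ge x^2/8$, so $\psi_i\le4\lambda\tilde\phi_i$. Therefore $\Psi\le47\lambda<M$ on $U$. No saturation or cutoff is active there, and
$$F=\sum_i\frac{\phi_i(y_i)}{a_i}+\Big(E\pm\frac{\kappa_1}NE_1\Big)(\chi(y))+\text{const}\qquad\text{on }U.$$

Because $\mathcal T$ is a tree, we can define $V$ on it as follows. Set $V(e_1)=0$. Along a segment in direction $i$, let $V$ change by $a_i$ times the change in $E\pm\kappa_1E_1/N$. Put
$$\Phi_0(y)=\sum_i\phi_i(y_i),\qquad\Phi=\Phi_0+V\circ\chi.$$
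Near any point of $U$, at most one coordinate of $\chi(y)$ varies. So $\Phi$ is smooth, and
$$b=-\nabla\Phi\quad\text{on }U.\tag{8}$$

The contribution of $E$ to $V$ equals $E$ on the path, because $a_1=1$. On the attached subsegments it equals $a_iE\ge E$. The contribution of $E_1$ has absolute value at most $2na\kappa_1/N\le0.1\kappa$. Thus
$$V\ge E-0.1\kappa\ \text{ on }\mathcal T,\qquad V\le E+0.1\kappa\ \text{ on the edges of }\mathcal P.\tag{9}$$
Finally, the two edges from $e_i$ to $e_{i+1}$ give
$$V(e_{i+1})-V(e_i)=\pm\frac{\kappa_1}N(-1)^i(a_{i+1}-a_i),\qquad(-1)^i(a_{i+1}-a_i)\le-2\sigma.\tag{10}$$

### C.4 The potential controls the stationary law

Equation (8) holds only on $U$, so $\mu$ need not be proportional to $e^{-\Phi/\theta}$ there. The next lemma gives the comparison we need.

**Lemma 5.** *For all vertices $s,s'$ of $\mathcal P$,*
$$\mu(Q_s)\le Ce^{-(V(s)-V(s'))/\theta}+e^{-c/\theta}.$$

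*Proof.* Let $z_i=\int_{I_i^0}e^{-\phi_i/\theta}$, $Z=\prod_iz_i$ and $Z_s=\int_{Q_s}e^{-\Phi/\theta}$. The integral of $e^{-\phi_i/\theta}$ over either $I_i^0$ or $I_i^1$ is of order $\sqrt\theta$. Since $|s|\le2$,
$$Z_s\asymp Ze^{-V(s)/\theta}.\tag{11}$$
Let $\pi_s$ be the product probability measure proportional to $e^{-\Phi_0/\theta}$ on $Q_s$. There $\phi_i''/\theta\ge1$, so $\pi_s$ satisfies the Poincaré inequality $\operatorname{Var}_{\pi_s}\varphi\le\int\|\nabla\varphi\|^2d\pi_s$.

*Step 1: an energy bound.* By (8), the positive function $u=pe^{\Phi/\theta}$ solves $\operatorname{div}(e^{-\Phi/\theta}\nabla u)=0$ on $U$. Let $\zeta$ be the piecewise linear function of $H$ that equals $1$ for $H\le1+0.7\kappa$ and $0$ for $H\ge1+0.8\kappa$. It is Lipschitz, with compact support in $U$. Testing the equation against $\zeta^2/u$ gives Moser's logarithmic estimate
$$\mathcal E:=\int\zeta^2\|\nabla\log u\|^2e^{-\Phi/\theta}\le4\int\|\nabla\zeta\|^2e^{-\Phi/\theta}.$$
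We have $\|\nabla\zeta\|^2\le\mathsf p$. Where $\nabla\zeta\ne0$, (9) gives $\Phi\ge1+0.6\kappa+\sum_i(\phi_i-\tilde\phi_i)$, and each summand is nonnegative. Moreover,
$$\int_{-5}^1e^{-(\phi_i-\tilde\phi_i)/\theta}\le z_i+6e^{-\iota/\theta}\le z_i(1+1/n).$$
Summing over the choices of at most three coordinates exceeding $1$, we obtain
$$\mathcal E\le\mathsf p\,Z\,e^{-(1+0.6\kappa)/\theta}.\tag{12}$$

*Step 2: $\log u$ is almost constant along the path.* Let $g_s=\int\log u\,d\pi_s$. Suppose $s,s'$ are consecutive on $\mathcal P$ and differ in coordinate $i$. Consider the box on which $y_i\in[\min I_i^0,7/2]$ and $y_j\in I_j^{s_j}$ for $j\ne i$.

On this box, $\phi_i(y_i)+E(\chi(y))\le1$. For the first edge this uses $\ell_1=1-\kappa$. Hence $\zeta=1$ on the box, and $\phi_i+V\circ\chi\le1+0.1\kappa$ by (9). The measures $\pi_s$ and $\pi_{s'}$ have the same marginal $\pi_{-i}$ on the other coordinates. By Cauchy–Schwarz and (12),
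$$|g_s-g_{s'}|^2\le4\iint|\partial_i\log u|^2\,dy_i\,d\pi_{-i}\le\mathsf p\,Z^{-1}e^{(1+0.1\kappa)/\theta}\mathcal E\le\mathsf p\,e^{-\kappa/(2\theta)}.$$
Summing along the path gives $|g_s-g_{s'}|\le1$ for all vertices $s,s'$ of $\mathcal P$.

The Poincaré inequality, (11) and (12) also give $\operatorname{Var}_{\pi_s}\log u\le\mathcal E/Z_s\le1$. A median lies within one standard deviation of the mean. So the $\pi_s$-median of $u$ is at most $e^{g_s+1}$.

*Step 3: from medians to masses.* We use a theorem of Bogachev and Röckner [24]. If a probability density $p$ solves $\theta\Delta p=\operatorname{div}(bp)$ and $\int\|b\|^2p<\infty$, then $\theta\nabla\log p$ is the orthogonal projection of $b$, in $L^2(p)$, onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$.

The moment bound in Lemma 4 shows that $b\in L^2(p)$ and that $\nabla\Phi_0$ belongs to this closure. Therefore
$$\int\|\theta\nabla\log p+\nabla\Phi_0\|^2d\mu\le\int\|b+\nabla\Phi_0\|^2d\mu\le e^{-c/\theta}.$$
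For the last inequality, note that $b+\nabla\Phi_0$ vanishes on $\bigcup_{s\in\mathcal P}Q_s$ and has norm at most $C(\sqrt n+\|y\|)$ elsewhere. Then apply Cauchy–Schwarz and Lemma 4.

On $Q_s$, let $q_s=d\mu/d\pi_s=Z_su$, so that $\theta\nabla\log q_s=\theta\nabla\log p+\nabla\Phi_0$. The Poincaré inequality gives $\operatorname{Var}_{\pi_s}\sqrt{q_s}\le e^{-c/\theta}$. Comparing the mean of $\sqrt{q_s}$ with its median, we get
$$\mu(Q_s)=\int q_s\,d\pi_s\le2Z_se^{g_s+1}+3e^{-c/\theta}.$$
By Jensen's inequality, $Z_{s'}e^{g_{s'}}\le\mu(Q_{s'})\le1$. Combining these bounds with Step 2 and (11) proves the lemma. ∎

### C.5 The attack

The test answers "$+$" if $y_i>2$ for some $i>n/2$, and "$-$" otherwise.

The value $V(e_i+e_{i+1})$ is within $a\kappa_1/N$ of both $V(e_i)$ and $V(e_{i+1})$. Take $s'=e_n$ for the sign $+$ and $s'=e_1$ for the sign $-$. By (10), every nonzero vertex $s$ of $\mathcal P$ on whose box the test errs satisfies
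$$V(s)-V(s')\ge\frac{(\sigma n-a)\kappa_1}N\ge\frac{\sigma\kappa_1n}{2N}.$$
Also $V(0)-V(s')\ge\kappa$. By Lemmas 4 and 5, the error is at most
$$Cn\,e^{-cn/(N\theta)}+Cn\,e^{-c/\theta}\le k^Ce^{-ck\varepsilon_0}.\qquad∎$$

## Appendix D. Proof of Theorem 4

Rescale so that $\theta=\beta=1$. Then $B=R$ and $\lambda\le1/(C_*N^2)$. Constants in this appendix depend only on $\sigma$.

Use (6) with two modes: the constant vector, with eigenvalue $1$, and a top eigenvector, with eigenvalue $a$. Put $A=\operatorname{diag}(1,a)$, $g=\cos y_1\cos y_2$ and $h=\sin2y_1$. The first $N-1$ clients have loss $s(2+g)$, and the last has loss $s(2+g\pm h)$. Assumption 1 holds for small $s>0$. Up to a constant, $f=sg+\gamma h$ with $\gamma=\pm s/N$.

*The mean velocity without weight decay.* Let $\mathcal L_0=\Delta-A\nabla f\cdot\nabla$, and let $\langle\cdot\rangle$ denote the average over the torus. The stationary density solves $\Delta p=-\operatorname{div}(pA\nabla f)$ with $\langle p\rangle=1$. The Neumann series for this equation shows that $p$ is analytic in $(s,\gamma)$ near zero, and so is $v=-\langle pA\nabla f\rangle$.

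Reflecting $y_2$ shows that $v_2=0$. Reflecting $y_1$ shows that $v_1$ is odd in $\gamma$. Shifting $y_2$ by $\pi$ shows that it is even in $s$. It vanishes at $s=0$, where $p\propto e^{-\gamma h}$. So its leading term is a multiple of $s^2\gamma$.

Denote the Taylor coefficients of $p$ by subscripts. Then
$$p_s=-\tfrac{1+a}2g,\qquad p_\gamma=-h,$$
$$\Delta p_{ss}=-\operatorname{div}(p_sA\nabla g),\qquad\Delta p_{s\gamma}=-\operatorname{div}(p_sA\nabla h+p_\gamma A\nabla g).$$
Since $\Delta h=-4h$ and $\Delta g=-2g$, integration by parts gives
$$\langle p_{ss}\partial_1h\rangle=\langle hp_s\partial_1g\rangle=\frac{1+a}{16},\qquad\langle p_{s\gamma}\partial_1g\rangle=-\frac12\big\langle\nabla\partial_1g\cdot(p_sA\nabla h+p_\gamma A\nabla g)\big\rangle=-\frac a8.$$
Hence
$$v_1=s^2\gamma\Big(\frac{a-1}{16}+O(s^2)\Big).$$
For small $s$, the velocity $v_1$ has the sign of $\gamma$, and $|v_1|\ge cs^3/N$.

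*Restoring weight decay.* By the Fredholm alternative and elliptic regularity, there is a periodic vector field $\xi$ with $\mathcal L_0(y+\xi)=v$ and $\|\xi\|_{C^1}\le Cs$. Put $\bar y=Av/\lambda=(v_1/\lambda,0)$ and $z=y+\xi(y)-\bar y$. The full generator $\mathcal L=\mathcal L_0-\lambda A^{-1}y\cdot\nabla$ satisfies
$$\mathcal Lz=-\lambda A^{-1}z+O\big(\lambda s(1+\|\bar y\|+\|z\|)\big).$$
For small $s$ and $\lambda\le1$, this gives $\mathcal L\|z\|^2\le-c\lambda\|z\|^2+C\lambda s^2\|\bar y\|^2+C$. Integrating against $\mu$, we obtain $\mathbb E_\mu\|y-\bar y\|^2\le Cs^2\|\bar y\|^2+C/\lambda$.

By Chebyshev's inequality, $y_1=d^{-1/2}\sum_iw_i$ has the wrong sign with probability at most $Cs^2+C\lambda N^2/s^6$. Choose $s$ small in terms of $(\sigma,R,q)$, and then choose $C_*$ large. ∎
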